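\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ddet}{D_{\mathrm{det}}}
\newcommand{\Drand}{D_{\mathrm{rand}}}
\newcommand{\Diid}{D_{\mathrm{iid}}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Time Sharing Is an Asymptotically Minimax Deterministic Code for One-Bit Sensors with Arbitrary Temporal Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $N$ sensors takes one dithered binary measurement of each of $T$ snapshots of a spatially constant field, and may send only $rT$ bits. The scheme of Wang, Ishwar, and Saligrama meets this budget by discarding the other bits. Its mean squared error (MSE) is at most $c^2/\lfloor Nr\rfloor$, where $[-c,c]$ is the comparator range. This paper asks whether any block code does better. When the temporal dependence of the noise and thresholds is unknown and may differ between sensors, it is shown that every system with deterministic encoders has worst-case MSE at least $(1-O((Nr)^{-1/8}))\,c^2/(Nr)$, uniformly in $T$ and $r$. With long blocks, private randomization lowers the minimax MSE by an explicit factor, which tends to $2\ln2$ at low rates. Finally, suppose that the thresholds are independent over time, the noise range is positive, and the comparator range strictly exceeds the observation range. Then deterministic encoders of fixed rate obtain all of this gain when $T$ is above one constant multiple of $\ln N$, and none of it when $T$ is below another.
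\end{abstract}

\section{Introduction and Overview}

We consider a fusion center that estimates $T$ snapshots of a bounded field from the messages of $N$ noncooperating sensors. Each sensor compares a noisy sample of each snapshot with a uniformly distributed threshold, and encodes the resulting $T$ bits into $k=rT$ bits. Noise and thresholds are independent from sensor to sensor, but their dependence over time is arbitrary. This model is due to Wang, Ishwar, and Saligrama \cite{WIS}, who built on work of Masry \cite{Masry} and Luo \cite{Luo}.

The definition of a system in \cite{WIS} allows every function from $T$ bits to $k$ bits as an encoder. The encoder actually used there is \emph{time sharing}: each sensor forwards $k$ of its bits and drops the rest. For spatially constant fields this gives an MSE of about $c^2/(Nr)$. The accompanying converse covers unbiased estimators and does not involve $r$. It is natural to ask whether the dropped bits could have been put to use.

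There is good reason to expect so. For independent bits, a vector quantizer retains more information than a subset of the coordinates \cite{HOW,CT,MB}. General converses for distributed estimation \cite{DJWZ,HOW,BHO} give the order $c^2/(Nr)$, and the sharpest one known to us \cite{BO} leaves a gap of a factor $2\ln2$.

Our main result is that the dropped bits are asymptotically of no use. For constant fields and deterministic encoders, in the worst case over the temporal dependence at each sensor, the minimax MSE is $(1+o(1))c^2/(Nr)$ as the total rate $Nr$ grows. No relation between $N$ and $T$ is assumed, and $r$ may tend to zero at any speed. This uniformity is needed to cover the regime of \cite{WIS}, in which $r$ is small and $T\gg N$ so that address overheads are negligible.

For fixed $T$ there is a simple reason to expect the result. The linear functionals of the bits that a $k$-bit message determines form a space of dimension at most $k$. In the remaining directions, the mean of the bits can be moved by shifting probability within the cells of the encoder, and the fusion center sees nothing. However, this argument controls only a neighborhood of means that shrinks with $T$. Our main technical contribution is a family of laws that hides the mean almost as well, on average, over a cube whose side depends on neither $T$ nor $k$.

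Two further results show how the answer depends on the model. First, encoders with private randomness do beat time sharing, and we find their asymptotic minimax constant. Second, when the thresholds are independent over time and the comparators have some headroom, deterministic encoders attain that smaller constant once $T$ exceeds a multiple of $\ln N$. For shorter blocks and a positive noise range they do not. Thus a fixed-$T$ analysis can give the wrong answer for long blocks.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:constr} describes the codes and the least favorable laws. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Distributed Field Reconstruction Setup}\label{sec:setup}

\subsection{Field and Observation Models}

The field is spatially constant, with unknown snapshot values $s=(s_1,\dots,s_T)\in[-a,a]^T$, where $a>0$. Sensor $i$ has a zero-mean noise vector $Z_i\in[-b,b]^T$ and a threshold vector $R_i$. Each coordinate of $R_i$ is uniform on $[-c,c]$, where $c\ge a+b$. (In \cite{WIS}, $c=a+b$.) The $2N$ vectors $Z_i,R_i$ are independent. Their laws are otherwise arbitrary and may depend on $i$. Sensor $i$ has access only to the vector $X_i\in\Omega\triangleq\{-1,+1\}^T$ given by
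\[
X_{it}=\begin{cases}+1&\text{if } s_t+Z_{it}>R_{it},\\-1&\text{otherwise.}\end{cases}
\]
Its mean is $\E X_i=\theta\triangleq s/c$.

Conversely, \emph{every law on $\Omega$ with mean $\theta$ can occur}, even without noise. Draw $X$ from that law. Then draw $R_t$ uniformly from $[-c,s_t)$ if $X_t=1$, and from $[s_t,c]$ otherwise. Since $\mathbb{P}(X_t=1)=(s_t+c)/(2c)$, each $R_t$ is uniform on $[-c,c]$.

\subsection{Coding and Performance Criteria}

Let $1\le k\le T$ be an integer and let $r=k/T$. Sensor $i$ sends $M_i=f_i(X_i)$, where $f_i$ takes at most $2^k$ values. The fusion center forms an arbitrary estimate $\widehat s(M_1,\dots,M_N)$. It does not observe the thresholds.

\begin{definition}\emph{(Minimax MSE)}
Let
\[
\Ddet\triangleq\inf_{f_1,\dots,f_N,\ \widehat s}\ \sup\ \max_{t}\ \E(\widehat s_t-s_t)^2,
\]
where the supremum is taken jointly over $s$ and the laws of all $Z_i$ and $R_i$. Define $\Drand$ in the same way, but allow each encoder to use private randomness. Define $\Diid$ like $\Ddet$, but with the thresholds independent over time, so that the supremum is only over $s$ and the noise laws.
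\end{definition}

The upper bound in \cite{WIS} holds for all these laws, so it is a bound on $\Ddet$.

\subsection{Notation}

The letter $K$ denotes an absolute constant that may change from line to line. Information is measured in nats. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let $P_m$ be the product law on $\Omega$ with mean $m$, and let
\[
\phi(u)\triangleq\tfrac{1+u}{2}\ln(1+u)+\tfrac{1-u}{2}\ln(1-u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.
\]
If $X$ has law $\mu$, then $f\mu$ is the law of $f(X)$, and $m=m(\mu)$ is the mean of $X$. The \emph{total correlation} of $\mu$ is
\[
\tau(\mu)\triangleq\KL(\mu\|P_m)=\KL(\mu\|P_0)-\sum_t\phi(m_t).
\]

\section{Main Results}\label{sec:results}

\subsection{Optimality of Time Sharing}

\begin{theorem}\label{thm:main}\emph{(Minimax MSE: deterministic encoders)}
There is an absolute constant $K$ such that, for all $N,T,k$ with $Nr\ge(c/a)^3$,
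\[
\frac{c^2}{Nr}\left(1-\frac{K}{(Nr)^{1/8}}\right)\le\Ddet\le\frac{c^2}{\lfloor Nr\rfloor}.
\]
Time sharing achieves the upper bound. The lower bound also holds for the MSE averaged over snapshots.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:ts} and Appendix~\ref{app:main}.\end{IEEEproof}

\noindent\textbf{Implications:} To first order, the minimax MSE depends on $N$, $T$, and $k$ only through the total rate per snapshot. Neither long blocks nor biased estimates help. The theorem also applies cell by cell to fields that are constant on each of $L$ supercells containing $N/L$ sensors each. Their minimax MSE is therefore $(1+o(1))Lc^2/(Nr)$ as $Nr/L\to\infty$. This is the variance term of the general bound in \cite{WIS}, including its constant.

The converse rests on the following statement about a single encoder.

\begin{theorem}\label{thm:family}\emph{(A least favorable family)}
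Let $w\ge20$, and let $f$ be a function on $\Omega$ with at most $2^k$ values. There is a smooth family of laws $\nu_\theta$ of full support on $\Omega$, indexed by $\|\theta\|_\infty\le1/(8w)$, such that $\nu_\theta$ has mean $\theta$ and the Fisher information matrix $J(\theta)$ of $f\nu_\theta$ satisfies
\[
\tr J(\theta)\le\Big(1+\frac Kw\Big)k+Kw^6\,\KL(fP_\theta\|fP_0).
\]
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:lf} and Appendices~\ref{app:lemmas} and~\ref{app:family}.\end{IEEEproof}

Under a centered product prior on $[-\delta,\delta]^T$, the divergence on the right has mean at most $2\delta^2k$ (Appendix~\ref{app:main}). So, for small $\delta$, each transmitted bit carries on average at most about one unit of Fisher information, as a raw bit does.

\subsection{When Time Sharing Can Be Beaten}

In the next two theorems $N,T\to\infty$, and $r\in(0,1)$ denotes the limit of $k/T$. Let $\rho=\rho(r)\in(0,1)$ solve $\phi(\rho)=r\ln2$. The series for $\phi$ shows that $\rho^2/r$ decreases from $2\ln2$ to $1$ as $r$ goes from $0$ to $1$.

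\begin{theorem}\label{thm:rand}\emph{(Minimax MSE: randomized encoders)}
Whatever the relative growth of $N$ and $T$, we have $N\Drand\to c^2/\rho^2$.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:hull} and Appendix~\ref{app:rest}.\end{IEEEproof}

\begin{theorem}\label{thm:iid}\emph{(Independent thresholds: a transition at logarithmic block length)}
\begin{itemize}
\item[(i)] If $b>0$ and $\limsup T/\ln N<1/(2\ln(c/b))$, then $N\Diid\to c^2/r$.
\item[(ii)] If $\sigma\triangleq(a+b)/c<1$ and $\liminf T/\ln N>1/\ln\frac{2}{1+\sigma^2}$, then $N\Diid\to c^2/\rho^2$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:rest}.\end{IEEEproof}

\noindent\textbf{Implications:} A private source of randomness is worth up to a factor $2\ln2$, or $1.42$~dB, in MSE. The comparator's own randomness can replace it under the conditions of (ii). By Theorem~\ref{thm:main}, it cannot do so at any block length when its temporal dependence is unknown.

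\section{Coding Schemes and Least Favorable Laws}\label{sec:constr}

\subsection{Time Sharing}\label{sec:ts}

This is the scheme of \cite{WIS}, written for general $k$. List the snapshots cyclically and deal $k$ consecutive ones to each sensor, which forwards the corresponding bits. Every snapshot is reported by at least $\lfloor Nr\rfloor$ sensors. The average of their values $cX_{it}$ is unbiased and has variance at most $c^2/\lfloor Nr\rfloor$.

\subsection{A Convex Hull Code}\label{sec:hull}

\begin{lemma}\label{lem:hull}
Let $k/T\to r\in(0,1)$ and $0<\rho'<\rho(r)$. For large $T$ there is a set $\mathcal C\subseteq\Omega$ of at most $2^k$ points whose convex hull contains $[-\rho',\rho']^T$.
\end{lemma}
\begin{IEEEproof}
Choose $\eta>0$ so that $\rho_1=\rho'+2\eta<1$ and $\phi(\rho_1)+2\eta<r\ln2$. Fix $v$ with $\|v\|_1=1$. Let $W$ have the product law with mean $\rho_1\operatorname{sgn}v$, where $\operatorname{sgn}0=1$. The variable $\langle v,W\rangle$ is at most $1$ and has mean $\rho_1$. Hence it is at least $\rho_1-\eta$ with probability at least $\eta$.

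The log-likelihood ratio of this law to $P_0$ is a sum of $T$ iid terms of mean $\phi(\rho_1)$, whose distribution does not depend on $v$. For large $T$ it is at most $T(\phi(\rho_1)+\eta)$ with probability at least $1-\eta/2$. Therefore
\[
P_0\{x:\langle v,x\rangle\ge\rho_1-\eta\}\ge\tfrac\eta2\,e^{-T(\phi(\rho_1)+\eta)}.
\]
A sample of $2^k$ independent uniform points misses this set with probability at most $\exp(-\frac\eta2e^{\eta T})$. Take a union bound over an $\eta$-net, in the $\ell_1$ norm, of the $\ell_1$ unit sphere, with at most $(3/\eta)^T$ points. This gives a set $\mathcal C$ with $\max_{x\in\mathcal C}\langle v,x\rangle\ge\rho'\|v\|_1$ for all $v$. The inclusion follows by comparing support functions.
\end{IEEEproof}

For each $x\in\Omega$, fix a law $Q_x$ on $\mathcal C$ with mean $\rho'x$. Sensor $i$ sends a point $W_i$ drawn from $Q_{X_i}$, and the fusion center outputs
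\begin{equation}\label{eq:avg}
\widehat s=\frac{c}{N\rho'}\sum_{i=1}^NW_i.
\end{equation}
This estimate is unbiased under all admissible laws. Its MSE is at most $c^2/(N\rho'^2)$, which proves the achievability part of Theorem~\ref{thm:rand}.

\noindent\textbf{Remark:} Theorem~\ref{thm:main} needs the freedom, present in the formal model of \cite{WIS}, to give different sensors different laws. By Carath\'eodory's theorem, $Q_x$ may be taken to have at most $T+1$ atoms. Round its weights to multiples of $1/N$, and choose $f_1(x),\dots,f_N(x)\in\mathcal C$ in those proportions. Then $\|N^{-1}\sum_if_i(x)-\rho'x\|_\infty\le(T+1)/N$ for all $x$. If the $X_i$ share one law and $T=o(\sqrt N)$, these deterministic encoders match the randomized ones.

\subsection{The Least Favorable Family}\label{sec:lf}

Fix $f$ and $w\ge20$, and put $\beta=1/(8w)$. Let $\psi$ be a smooth convex function on $(-3\beta,3\beta)$ that vanishes on $[-2\beta,2\beta]$ and tends to $+\infty$ at both ends. Set $\psi=+\infty$ elsewhere. Let $\mu_\theta$ minimize, over laws $\mu$ on $\Omega$,
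\begin{equation}\label{eq:Phi}
\Phi_\theta(\mu)\triangleq\KL(f\mu\|fP_0)+w^{-4}\tau(\mu)+\frac{w^2}{2}\|m(\mu)-\theta\|^2+\sum_t\psi(m_t(\mu)).
\end{equation}
The first term keeps the law of the message from moving. The second keeps $\mu$ close to a product law, on the scale of $k$ rather than $T$. The third makes the mean follow $\theta$ approximately, and the fourth keeps every coordinate of the mean small. The remaining error in the mean is removed by mixing:
\begin{equation}\label{eq:nu}
\nu_\theta\triangleq\Big(1-\frac1w\Big)\mu_\theta+\frac1wP_{y(\theta)},\qquad y(\theta)\triangleq w\theta-(w-1)\,m(\mu_\theta).
\end{equation}
If $\|\theta\|_\infty\le\beta$, then $\|y(\theta)\|_\infty\le4\beta w=1/2$. So $\nu_\theta$ is a law with mean exactly $\theta$.

\section{Discussion of Related Estimation Problems}\label{sec:related}

\subsection{Converses Based on Independent Coordinates}

Wang and Ishwar \cite{WI} obtain order-optimal rates for certain field classes with a single snapshot, where no block coding arises. Lower bounds of order $T/(Nk)$ per coordinate for product Bernoulli means are given in \cite{HOW,BHO}. We follow \cite{BHO} in combining a Fisher trace bound with the van Trees inequality. For the family $P_\theta$ near $\theta=0$, the inequality of Barnes and \"Ozg\"ur \cite{BO} bounds the trace by about $2k\ln2$.

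The quantity $\rho(r)$ appears in \cite{HOW} as the asymptotically largest normalized length of the centroid of a subset of $\Omega$ of density $2^{-rT}$. The converse half of Theorem~\ref{thm:rand} is essentially that known bound. Arguments of this kind apply equally to randomized encoders, so by Theorem~\ref{thm:rand} they cannot give the constant in Theorem~\ref{thm:main}. Coordinate selection is also suboptimal in the related problem of finding the most informative $k$-bit function of independent bits. This holds for large $k$ \cite{CT}, and in fact for every $k\ge8$ \cite{MB}.

\subsection{Randomized Codes}

Gaps between deterministic and randomized codes are classical for arbitrarily varying channels \cite{Ahl}. Chen, Kairouz, and \"Ozg\"ur \cite{CKO} separate private from public randomness in mean estimation with worst-case data. Unbiased quantization through a convex hull is used by Gandikota et al.\ \cite{vq}. Lemma~\ref{lem:hull} is a version of the threshold for random sign polytopes due to Dyer, F\"uredi, and McDiarmid \cite{DFM}.

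\subsection{Sources of the Tools}

The use of a least favorable parametric family goes back to Stein \cite{Stein}. Lemma~\ref{lem:ball} is a robust form of Odlyzko's observation \cite{Odl} that a subspace of codimension $d$ contains at most a fraction $2^{-d}$ of the cube. Its proof combines Fourier analysis with the Brascamp--Lieb inequality, as in \cite{Ball,RVball}. Here the base $1/2$ has to be retained. The freezing of large coordinates in Appendix~\ref{app:family} is borrowed from Lovett and Meka \cite{LM}.

\section{Concluding Remarks}\label{sec:concl}

Under arbitrary, sensor-dependent temporal laws, time sharing is asymptotically minimax among deterministic codes for constant fields, at every block length. We have not optimized the constant $K$ or the exponent $1/8$, so the result says little about networks of small total rate. For independent thresholds, we have not determined the constant between the two ranges of Theorem~\ref{thm:iid}, or whether part (ii) holds when $c=a+b$.

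\appendices

\section{Three Lemmas on the Cube}\label{app:lemmas}

We use the following known inequalities.

\emph{Gibbs:} $\E_\mu g\le\KL(\mu\|P)+\ln\E_Pe^g$.

\emph{Hanson--Wright} \cite{RVhw}, in moment generating form: there is an absolute constant $K_0$ with the following property. If $\xi$ has independent centered coordinates of variance $1$ bounded by $2$, and $H$ is symmetric with $\|H\|\le1/K_0$, then $\ln\E\exp(\xi^\top H\xi-\tr H)\le K_0\|H\|_F^2$.

\emph{Geometric Brascamp--Lieb} \cite{Ball}, in Gaussian form: let $u_t$ be unit vectors in a Euclidean space, and let $p_t>0$ satisfy $\sum_tp_tu_tu_t^\top=I$. If $g$ is standard Gaussian in that space and $z\sim\mathcal N(0,1)$, then $\E\prod_tF_t(\langle g,u_t\rangle)^{p_t}\le\prod_t(\E F_t(z))^{p_t}$ for all measurable $F_t\ge0$.

In this appendix, $X$ has a law $\mu$ of full support, with mean $m$ and total correlation $\tau$. The message $M=f(X)$ takes at most $2^k$ values. Put
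\[
\Lambda=\diag\Big(\frac1{1-m_t^2}\Big),\quad \xi=\Lambda^{1/2}(X-m),\quad C=\Cov\xi,\quad U=C^{-1/2}\xi,\quad \Delta=\|C^{1/2}-I\|_F^2.
\]
The matrix $C$ is positive definite with unit diagonal. Also $\Cov U=I$ and $\E\|U-\xi\|^2=\Delta$.

\begin{lemma}\label{lem:basic}
If $\|m\|_\infty\le1/2$, then (a) $\E\|\E[X|M]-m\|^2\le2(k\ln2+\tau)$, and (b) $\Delta\le K\tau$.
\end{lemma}
\begin{IEEEproof}
(a) We have $\E\,\KL(\mu(\cdot|M)\|P_m)=I(X;M)+\tau\le k\ln2+\tau$. A divergence from a product law is at least the sum of the marginal divergences. By Pinsker's inequality, the $t$th of these is at least $(\E[X_t|M]-m_t)^2/2$.

(b) Let $\lambda_j$ be the eigenvalues of $C$, and let $\Delta'=\sum_j(\lambda_j-1)^2/(\lambda_j+1)$. Then $\Delta\le\Delta'$. Take $H=h(C-I)(C+I)^{-1}$ with $h=1/(2K_0)$, so that $\|H\|\le h$ and $\|H\|_F^2\le h^2\Delta'$. Under $P_m$, the vector $\xi$ satisfies the hypotheses of Hanson--Wright. The Gibbs inequality gives
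\[
h\Delta'=\tr H(C-I)\le\tau+K_0h^2\Delta'=\tau+h\Delta'/2.
\]
Hence $\Delta'\le4K_0\tau$.
\end{IEEEproof}

\begin{lemma}\label{lem:ball}
Let $w\ge20$ and $\|m\|_\infty\le1/w$. Let $\xi,\xi'$ be the standardized versions of two independent draws from $P_m$. For every orthogonal projection $\Pi$ of rank $d$,
\[
\E\exp\Big(-\frac{w^2}2\|\Pi(\xi-\xi')\|^2\Big)\le\Big(\frac{1+4/w}{2}\Big)^d.
\]
\end{lemma}
\begin{IEEEproof}
Let $g$ be standard Gaussian in the range of $\Pi$, and let $v_t=1-m_t^2$. The left side equals
\[
\E\,e^{\mathrm{i}w\langle g,\xi-\xi'\rangle}=\E\prod_t\Big(1-v_t\sin^2\frac{wg_t}{\sqrt{v_t}}\Big).
\]
Put $p_t=\Pi_{tt}\le1$. Factors with $p_t=0$ equal $1$. For the others, $g_t=\sqrt{p_t}\langle g,u_t\rangle$ with $u_t=\Pi e_t/\sqrt{p_t}$. We have $\sum_tp_tu_tu_t^\top=\Pi$ and $\sum_tp_t=d$. By Brascamp--Lieb it suffices to show, for $p=p_t$ and $v=v_t$, that
\[
\E\,h\big(w\sqrt{p/v}\,z\big)\le\frac{1+4/w}2,\qquad h(u)\triangleq(1-v\sin^2u)^{1/p}.
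\]
The function $h$ has period $\pi$. On $[-\pi/2,\pi/2]$ it is bounded by both $1-v\sin^2u$ and $\exp(-4vu^2/(\pi^2p))$. Its integral over a period is therefore at most
\[
\min\big\{\pi(1-v/2),\ \tfrac12\pi^{3/2}\sqrt{p/v}\big\}.
\]
A unimodal density $q$ satisfies $\sum_jq(u+j\pi)\le1/\pi+\max q$, by comparison of the sum with the integral. For the density of $w\sqrt{p/v}\,z$ we have $\max q=(w\sqrt{2\pi p/v})^{-1}$. Thus
\[
\E\,h\big(w\sqrt{p/v}\,z\big)\le1-\frac v2+\frac{\pi}{2\sqrt2\,w}=\frac12\Big(1+m_t^2+\frac{\pi}{\sqrt2\,w}\Big)\le\frac{1+4/w}2.
\]
\end{IEEEproof}

The next lemma provides a score that moves the mean in all $T$ directions but is visible in the message in only about $k$ of them.

\begin{lemma}\label{lem:score}
Let $w\ge20$ and $\|m\|_\infty\le1/w$. There is a centered function $V=V(X)\in\R^T$ such that
\begin{itemize}
\item[(a)] $\E[UV^\top]=I$;
\item[(b)] $\E\|\E[V|M]\|^2\le(1+K/w)k+Kw^2\tau$;
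\item[(c)] $\E[VV^\top]=I+\Xi$, where $\Xi\succeq0$ and $\tr\Xi\le Kw^3(k+\tau)$.
\end{itemize}
If $\mu=P_0$, then in addition $\|V(x)\|\le3w^3\sqrt T$ for all $x$.
\end{lemma}
\begin{IEEEproof}
Let $\bar U=\E[U|M]$ and $\Gamma=\Cov(U-\bar U)$. Then $\Cov\bar U=I-\Gamma$ and $\E[U(U-\bar U)^\top]=\Gamma$. Let $\Pi$ be the spectral projection of $\Gamma$ for the eigenvalues below $w^{-3}$, and let $d$ be its rank. Let $\Gamma^+$ be the inverse of $\Gamma$ on the kernel of $\Pi$, and zero on the range of $\Pi$. Define
\[
V=\Pi U+\Gamma^+(U-\bar U).
\]
Then $\E[UV^\top]=\Pi+\Gamma\Gamma^+=I$, which is (a). If $\mu=P_0$, then $U=X$, and the bound on $\|V(x)\|$ follows from $\|\Gamma^+\|\le w^3$.

Next, $\E[VV^\top]=\Pi+\Gamma^+$, so $0\preceq\Xi\preceq w^3(I-\Gamma)$. By Lemma~\ref{lem:basic},
\[
\tr(I-\Gamma)=\E\|\bar U\|^2\le2\E\|\E[\xi|M]\|^2+2\Delta\le K(k+\tau).
\]
This proves (c).

Finally, $\E[V|M]=\Pi\bar U$, so the left side of (b) is at most $d$. To bound $d$, let $X,X'$ be conditionally independent given $M$, each with law $\mu(\cdot|M)$. The divergence of their joint law from $P_m\otimes P_m$ is $I(X;X')+2\tau\le k\ln2+2\tau$. Under this joint law,
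\[
\E\|\Pi(\xi-\xi')\|^2=2\E\|\Pi(\xi-\E[\xi|M])\|^2\le4\tr(\Pi\Gamma)+4\Delta\le4dw^{-3}+4\Delta.
\]
Apply the Gibbs inequality to $-\frac{w^2}2\|\Pi(\xi-\xi')\|^2$ and use Lemma~\ref{lem:ball}. This gives
\[
d\,(\ln2-6/w)\le k\ln2+2\tau+2w^2\Delta.
\]
Since $w\ge20$ and $\Delta\le K\tau$, (b) follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:family}}\label{app:family}

\emph{Step 1: The minimizer.} The function $\Phi_\theta$ in \eqref{eq:Phi} is lower semicontinuous on the simplex and finite at $P_0$. So it has a minimizer, whose mean satisfies $\|m\|_\infty<3\beta$. Suppose that a minimizer lacks full support, and mix it with $P_0$ with weight $\epsilon$. This changes $\KL(\mu\|P_0)$ by a positive multiple of $\epsilon\ln\epsilon$, plus $O(\epsilon)$. It does not increase $\KL(f\mu\|fP_0)$, by convexity, and it changes all terms that depend only on $m$ by $O(\epsilon)$. For small $\epsilon$ this contradicts minimality.

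Every minimizer thus lies in the relatively open convex set of laws with full support and $\|m\|_\infty<3\beta$. On this set $I\preceq\Lambda\preceq(1+1/w)I$. Let $S$ be a centered scalar function, and put $z=\E[XS]$ and $\Psi=\diag(\psi''(m_t))$. The second derivative of $\Phi_\theta((1+\epsilon S)\mu)$ at $\epsilon=0$ is
\[
\mathcal H(S,S)=\E(\E[S|M])^2+w^{-4}(\E S^2-z^\top\Lambda z)+w^2\|z\|^2+z^\top\Psi z\ \ge\ w^{-4}\E S^2.
\]
Hence $\mu_\theta$ is unique. By the implicit function theorem it is smooth in $\theta$.

Now fix $\|\theta\|_\infty\le\beta$ and write $\kappa=\KL(fP_\theta\|fP_0)$. Expectations and the notation of Appendix~\ref{app:lemmas} refer to $\mu_\theta$. All four terms of \eqref{eq:Phi} are nonnegative, and $\Phi_\theta(\mu_\theta)\le\Phi_\theta(P_\theta)=\kappa$. Let $\mathcal B=\{t:|m_t|>2\beta\}$ and $\ell=|\mathcal B|$. For $t\in\mathcal B$ we have $|m_t-\theta_t|>\beta$. Therefore
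\begin{equation}\label{eq:apriori}
\tau\le w^4\kappa,\qquad \ell\le\frac{2\kappa}{w^2\beta^2}=128\kappa.
\end{equation}

\emph{Step 2: A variational property of the score.} Let $S^*=\nabla_\theta\ln\mu_\theta$. Differentiating the first-order condition for $\mu_\theta$ with respect to $\theta_t$ gives $\mathcal H(S_t^*,S)=w^2\E[X_tS]$ for every centered $S$. So $S^*_t$ minimizes $\mathcal H(S,S)-2w^2\E[X_tS]+w^2$. Summing over $t$ shows that $S^*$ minimizes
\begin{equation}\label{eq:Q}
\mathcal Q(S)\triangleq\E\|\E[S|M]\|^2+w^{-4}\big(\E\|S\|^2-\tr G^\top\Lambda G\big)+w^2\|G-I\|_F^2+\tr G^\top\Psi G
\end{equation}
over centered $\R^T$-valued functions $S$, where $G=\E[XS^\top]$.

By Cauchy--Schwarz, $\E S_t^2\ge\Lambda_{tt}G_{tt}^2$. The bracket in \eqref{eq:Q} is thus at least $-\sum_{u\ne t}\Lambda_{uu}G_{ut}^2\ge-2\|G-I\|_F^2$. With $G^*=\E[XS^{*\top}]$, it follows that
\begin{equation}\label{eq:Qlow}
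\E\|\E[S^*|M]\|^2+\frac{w^2}2\|G^*-I\|_F^2\le\mathcal Q(S^*).
\end{equation}

\emph{Step 3: A test score.} Let $\Theta$ be the orthogonal projection, of rank $\ell$, onto the span of $\{C^{1/2}e_t:t\in\mathcal B\}$. Take $V$ from Lemma~\ref{lem:score}, and set
\[
A=(I-\Theta)\Lambda^{1/2},\qquad S=A^\top V.
\]
Since $X-m=\Lambda^{-1/2}C^{1/2}U$, Lemma~\ref{lem:score}(a) gives $G=\Lambda^{-1/2}C^{1/2}A$. We bound the four terms of $\mathcal Q(S)$ in order. Write $F=C^{1/2}-I$, so that $\|F\|_F^2=\Delta$.

As $\|A\|^2\le1+1/w$, the first term is at most $(1+K/w)k+Kw^2\tau$.

For the second term, $\tr(I-C)\Lambda=0$ because $C$ has unit diagonal. Hence
\[
\E\|S\|^2-\tr G^\top\Lambda G=\tr A^\top\Xi A+\tr(I-C)B,\qquad B\triangleq AA^\top-\Lambda.
\]
The matrix $B=-\Theta\Lambda-(I-\Theta)\Lambda\Theta$ has rank at most $2\ell$. It is a difference of positive semidefinite matrices of norm at most $2$, so $\|B\|\le2$ and $\|B\|_F^2\le8\ell$. Since $C-I=F^2+2F$,
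\[
|\tr(I-C)B|\le2\Delta+2\|F\|_F\|B\|_F\le3\Delta+8\ell.
\]
By Lemmas~\ref{lem:basic}(b) and~\ref{lem:score}(c), the second term is at most $K(k+\tau+\ell)/w$.

For the third term, $G-I=\Lambda^{-1/2}[F(I-\Theta)-\Theta]\Lambda^{1/2}$. So this term is at most $4w^2(\Delta+\ell)\le Kw^2(\tau+\ell)$.

The fourth term is zero. Indeed, the rows of $G$ indexed by $\mathcal B$ vanish, and $\Psi_{tt}=0$ for $t\notin\mathcal B$.

Adding these bounds and using \eqref{eq:apriori}, we obtain
\begin{equation}\label{eq:Qup}
\mathcal Q(S^*)\le\mathcal Q(S)\le(1+K/w)k+Kw^6\kappa.
\end{equation}

\emph{Step 4: The cost of correcting the mean.} The Fisher trace of $\theta\mapsto f\mu_\theta$ is $\E\|\E[S^*|M]\|^2$. The Jacobian of $m(\mu_\theta)$ is $G^*$, so the Jacobian of $y(\theta)$ is $I+(w-1)(I-G^*)$.

The Fisher matrix of $y\mapsto fP_y$ is $J_0=\Lambda_y\Cov_{P_y}(\E_{P_y}[X|M])\Lambda_y$, where $\Lambda_y=\diag(1/(1-y_t^2))\preceq\frac43I$. We have $J_0\preceq\Lambda_y$. Lemma~\ref{lem:basic}(a) with $\tau=0$ gives $\tr J_0\le3k$. Therefore the Fisher trace of $\theta\mapsto fP_{y(\theta)}$ is
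\[
\big\|J_0^{1/2}\big(I+(w-1)(I-G^*)\big)\big\|_F^2\le6k+4w^2\|G^*-I\|_F^2.
\]
Fisher information is convex under mixing with fixed weights. By \eqref{eq:nu} and \eqref{eq:Qlow},
\[
\tr J(\theta)\le\E\|\E[S^*|M]\|^2+\frac{6k}w+4w\|G^*-I\|_F^2\le\mathcal Q(S^*)+\frac{6k}w.
\]
The theorem now follows from \eqref{eq:Qup}. \hfill$\blacksquare$

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:main}

Let $0<\delta\le a/c$. Give the coordinates of $\theta$ independent priors with density $\delta^{-1}\cos^2(\pi\theta_t/(2\delta))$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$. Suppose that sensor $i$ is assigned a smooth family of admissible laws with mean $\theta$, under which $M_i$ has Fisher matrix $J_i(\theta)$. The messages are independent given $\theta$. The van Trees inequality \cite{GL} states that
\[
\E(\widehat\theta_t-\theta_t)^2\ge\Big(\sum_i\E[J_i(\theta)]_{tt}+\frac{\pi^2}{\delta^2}\Big)^{-1}
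\]
for every estimator $\widehat\theta$. By Jensen's inequality,
\begin{equation}\label{eq:vt}
\frac1T\sum_t\E(\widehat s_t-s_t)^2\ge c^2\Big(\frac1T\sum_{i=1}^N\E\tr J_i(\theta)+\frac{\pi^2}{\delta^2}\Big)^{-1}.
\end{equation}
The worst-case MSE is at least this Bayes risk.

We also need a standard strong data processing bound. For every $f$ with at most $2^k$ values,
\begin{equation}\label{eq:sdpi}
\E\,\KL(fP_\theta\|fP_0)\le2\delta^2k.
\end{equation}
To prove it, let $X\sim P_\theta$ given $\theta$, and let $M=f(X)$. Then $X$ is uniform, so the left side is $I(\theta;M)$. The pairs $(\theta_t,X_t)$ are independent, which gives
\[
I(\theta;M)=\sum_tI(\theta_t;M,\theta_{<t})\le\sum_tI(\theta_t;M,X_{<t}).
\]
Let $u_t=\E[X_t|M,X_{<t}]$. Given $(M,X_{<t})$, the law of $\theta_t$ has density $1+u_t\theta_t$ relative to its prior. Its divergence from the prior is at most its $\chi^2$-divergence, which is at most $\delta^2u_t^2\le2\delta^2\phi(u_t)$. Since $\sum_t\E\phi(u_t)=I(X;M)\le k\ln2$, \eqref{eq:sdpi} follows.

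Now put $n=Nr$, $w=n^{1/8}$, and $\delta=n^{-7/16}$. We may assume $w\ge20$, because otherwise the claim is trivial for $K\ge20$. Then $\delta\le1/(8w)$. The hypothesis $n\ge(c/a)^3$ gives $\delta\le a/c$. Assign to sensor $i$ the family of Theorem~\ref{thm:family} for $f_i$, which is admissible by Section~\ref{sec:setup}. Since $w^6\delta^2=1/w$, \eqref{eq:sdpi} yields $\E\tr J_i(\theta)\le(1+K/w)k$. Since $\delta^{-2}=n/w$, the right side of \eqref{eq:vt} is at least
\[
\frac{c^2}{n(1+K/w)}\ge\frac{c^2}{n}\Big(1-\frac{K}{n^{1/8}}\Big).
\]
This completes the proof. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:rand} and~\ref{thm:iid}}\label{app:rest}

\emph{Lower bounds in Theorems~\ref{thm:rand} and~\ref{thm:iid}(ii).} Take zero noise and independent thresholds, so that $X\sim P_\theta$. Let $M$ be any $k$-bit message, possibly randomized, and let $u_t=\E[X_t|M]$. For $\|\theta\|_\infty\le\delta$,
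\[
\tr J(\theta)=\sum_t\frac{\operatorname{Var}u_t}{(1-\theta_t^2)^2}\le\frac{\sum_t\E u_t^2}{(1-\delta^2)^2}.
\]
By independence of the coordinates,
\[
\sum_t\big(\E\phi(u_t)-\phi(\theta_t)\big)=\sum_tI(X_t;M)\le I(X;M)\le k\ln2.
\]
The map $v\mapsto\phi(\sqrt v)$ is convex and increasing. So $v=T^{-1}\sum_t\E u_t^2$ satisfies $\phi(\sqrt v)\le(k/T)\ln2+\phi(\delta)$. With $\delta=N^{-1/4}$, this gives $\tr J(\theta)\le(\rho^2+o(1))T$, uniformly in $\theta$ and the encoder. By \eqref{eq:vt}, both $N\Drand$ and $N\Diid$ are at least $c^2/\rho^2-o(1)$. Together with Section~\ref{sec:hull}, this proves Theorem~\ref{thm:rand}.

\emph{Upper bound in Theorem~\ref{thm:iid}(ii).} Fix $0<\rho'<\rho$. Build a deterministic encoder by drawing $f(x)\sim Q_x$ once, independently for each $x\in\Omega$. Let
\[
\varepsilon_t(y)=\sum_xP_y(x)\big(f(x)_t-\rho'x_t\big).
\]
For $y\in\{-\sigma,\sigma\}^T$ we have $\sum_xP_y(x)^2=q^T$, where $q=(1+\sigma^2)/2$. By Hoeffding's inequality, $\varepsilon_t(y)^2>6Tq^T$ has probability at most $2e^{-3T}$. Since $2T2^Te^{-3T}<1$, some $f$ satisfies $\varepsilon_t(y)^2\le6Tq^T$ for all $t$ and all such $y$. The function $\varepsilon_t$ is affine in each coordinate, so the same bound holds on $[-\sigma,\sigma]^T$.

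Use this $f$ at every sensor, with the estimate \eqref{eq:avg}. Given $Z_i$, the law of $X_i$ is $P_y$ with $y=(s+Z_i)/c\in[-\sigma,\sigma]^T$. Hence $(\E f(X_i)_t-\rho'\theta_t)^2\le6Tq^T$, and
\[
\Diid\le\frac{c^2}{\rho'^2}\Big(\frac1N+6Tq^T\Big).
\]
The hypothesis on $T$ gives $NTq^T\to0$. Letting $\rho'\uparrow\rho$ proves (ii).

\emph{Proof of Theorem~\ref{thm:iid}(i).} Time sharing gives the upper bound. For the lower bound, choose $\gamma$ and $u$ such that $T\le\gamma\ln N$ eventually and $\gamma\ln(c/b)<u<1/2$. Put $\delta=N^{-u}$ and $\alpha=b/c-\delta$, and fix $w\ge20$. Then $N\delta^2\to\infty$ and
\[
\eta\triangleq3w^3\delta T\alpha^{-T}\to0.
\]
For a given encoder $f$, let $V$ be the function of Lemma~\ref{lem:score} with $\mu=P_0$. For $\|\theta\|_\infty\le\delta$ we have $|\langle\theta,V\rangle|\le3w^3\delta T$.

Define the operator $(\mathcal Th)(x)=\sum_{x'}P_{\alpha x}(x')h(x')$. It is the $T$-fold tensor power of the symmetric $2\times2$ matrix with entries $(1\pm\alpha)/2$. The inverse of that matrix has entries $(1\pm1/\alpha)/2$. So $\mathcal T^{-1}$ preserves $P_0$-means and increases the supremum norm by a factor of at most $\alpha^{-T}$. For large $N$, the function
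\[
h_\theta=1+\mathcal T^{-1}\langle\theta,V\rangle\ge1-\eta
\]
is therefore a probability density relative to $P_0$.

Draw $\zeta\in\Omega$ with density $h_\theta$, and use the noise $Z=c(\alpha\zeta-\theta)$. It satisfies $|Z_t|\le c(\alpha+\delta)=b$. Given $\zeta$, the law of $X$ is $P_{\alpha\zeta}$, so $X$ has density $\mathcal Th_\theta=1+\langle\theta,V\rangle$. By Lemma~\ref{lem:score}(a), $\alpha\E\zeta=\E X=\theta$. Thus $\E Z=0$, and the noise is admissible.

The message has density $1+\langle\theta,\E_{P_0}[V|M]\rangle\ge1-\eta$ relative to $fP_0$. By Lemma~\ref{lem:score}(b),
\[
\tr J(\theta)\le\frac{(1+K/w)k}{1-\eta}.
\]
Apply this construction at every sensor. Then \eqref{eq:vt} gives $\liminf N\Diid\ge c^2/((1+K/w)r)$. Letting $w\to\infty$ proves (i). \hfill$\blacksquare$

\end{document}
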